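# On the Complexity of Finding Low Rank Matrices and Multiple Eigenvalues in a Subspace

Claude

*Autonomous unpublished manuscript*

Ai, Huang and Zhang made the Bohnenblust–Barvinok rank bound for linear matrix inequalities constructive. One form of their result finds, approximately and in polynomial time, a matrix with a multiple smallest eigenvalue in any $n$-dimensional space of real symmetric matrices of order $n\ge3$. Classical topological theorems guarantee a multiple eigenvalue, and also a singular matrix, already in dimension $O(\log n)$. We show that these theorems cannot be made constructive in the same way, assuming the exponential time hypothesis (ETH) for PPAD. On inputs of length $L$, both search problems are solvable in time $L^{O(\log L)}$, and under that hypothesis neither is solvable in time $L^{O((\log L)^\gamma)}$ for any $\gamma<1$. The same conditional lower bound holds for the low-rank matrices guaranteed by Falikman, Friedland and Loewy. Under the ordinary ETH, testing a symmetric pencil for ellipticity or for strict hyperbolicity has complexity $L^{\Theta(\log L)}$. The main tool is unconditional: the eigenvalues of any odd continuous symmetric matrix function on a sphere are approximated by the middle eigenvalues of a linear pencil whose other eigenvalues are simple.

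*Key words:* rank reduction; linear matrix inequality; eigenvalue crossing; Radon–Hurwitz number; total search problem

*MSC2020 subject classification:* Primary: 15A03, 68Q17; secondary: 15A22, 90C22

## 1. Introduction

Several theorems assert that a space of symmetric matrices contains a matrix of low rank merely because its dimension is large. For linear matrix inequalities (LMI), the sharp result of this kind is due to Bohnenblust, Au-Yeung and Poon [4], and Barvinok [6]. Barvinok asked for an efficient construction, and Ai, Huang and Zhang [3] supplied one. They also treated an equivalent theorem of Friedland and Loewy [9]: for $2\le q<n$, every space of real symmetric $n\times n$ matrices of dimension $(q-1)(2n-q+2)/2$ contains a nonzero matrix whose smallest eigenvalue has multiplicity at least $q$. By Theorem 3.6 of [3], such a matrix can be approximated in polynomial time. For a double eigenvalue the required dimension is $n$.

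Much smaller dimensions suffice if the eigenvalue may lie anywhere in the spectrum. By the crossing rule of Lax [14] and Friedland, Robbin and Sylvester [10], dimension $O(\log n)$ forces a double eigenvalue. By the theorem of Adams [1] and Adams, Lax and Phillips [2], it also forces a singular matrix. Falikman, Friedland and Loewy [8] showed that, for suitable $n$, dimension $q(q+1)/2$ forces an eigenvalue of multiplicity $q$. Barvinok's question applies to each of these theorems. His own proof was topological, so the success of [3] gives some reason to expect a positive answer.

We show that the answer is negative in every case, provided that the ETH for PPAD [5, 18] holds. For singular matrices and double eigenvalues, the lower bound matches a quasi-polynomial upper bound up to a factor $(\log L)^{o(1)}$ in the exponent. To our knowledge, no superpolynomial lower bound, conditional or otherwise, was known for these problems. The hardness results for rank minimization of Buss, Frandsen and Shallit [7] concern affine spaces in which a solution need not exist, and do not apply here.

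The proof rests on a linearization theorem. Writing a polynomial as a Schur complement of an *affine* pencil is a standard device; see Valiant [19] and Helton, McCullough and Vinnikov [11]. Homogenizing such a pencil creates singular matrices and multiple eigenvalues at infinity, which are trivial to find. We need a homogeneous pencil with no unwanted degeneracy on the entire sphere, and we cannot afford one additional variable. We obtain it from a Clifford system. Its order is controlled through the recent theorem of Williams [20] on evaluating circuits in square-root space.

In §2 we state the problems, present the linearization procedure and prove the lower bound. In §3 we treat the decision problems, return to LMIs, and compare the middle eigenvalues of a pencil with the extreme ones.

## 2. A linearization procedure and the lower bound

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $d(n)=n(n+1)/2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\tilde O(x)$ for $x(\log x)^{O(1)}$. A *pencil* in $k$ variables is a linear map $A(y)=\sum_{i=1}^k y_iA_i$ with $A_i\in\mathcal S^n$.

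If $n$ is an odd multiple of $2^{4a+c}$ with $0\le c\le3$, its Radon–Hurwitz number is $\rho(n)=8a+2^c$. We put $\rho(n/2)=0$ for odd $n$. Let $\sigma(n)=\rho(4j)$ if $n\in\{8j-1,8j,8j+1\}$ with $j\ge1$, and $\sigma(n)=2$ otherwise. Both $\rho(n)$ and $\sigma(n)$ are $O(\log n)$.

In the following known theorem, part (a) is from [2], part (b) from [10], and parts (c) and (d) from [8].

**Theorem 2.1.** *Let $A$ be a pencil of order $n\ge2$ in $k\ge k_0$ variables. Then there is $y\ne0$ such that:*

(a) *$A(y)$ is singular, if $k_0=\rho(n/2)+2$;*

(b) *$A(y)$ has a multiple eigenvalue, if $k_0=\sigma(n)+1$;*

(c) *$\operatorname{rank}A(y)\le n-q$, if $k_0=d(q)+1$;*

(d) *$A(y)$ has an eigenvalue of multiplicity at least $q$, if $k_0=d(q)$.*

*In* (c) *and* (d) *it is assumed that $2\le q\le n$ and that $2^{\lceil\log_2 2q\rceil}$ divides $n-q$.*

Each part defines a search problem. The input consists of a rational pencil satisfying the hypothesis, a rational $\epsilon>0$, and $q$ where relevant. Its bit length is denoted by $L$. The output is a rational $y\neq0$ such that $A(y/\|y\|)$ is *$\epsilon$-degenerate*. This means that it has, respectively:

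(a) an eigenvalue in $[-\epsilon,\epsilon]$;

(b) two eigenvalues within $\epsilon$ of each other;

(c) $q$ eigenvalues in $[-\epsilon,\epsilon]$;

(d) $q$ eigenvalues in an interval of length $\epsilon$.

An upper bound follows from standard real algebraic geometry.

**Proposition 2.1.** *Problems* (a)–(d) *are solvable in time $n^{O(k_0)}L^{O(1)}$. This is $L^{O(\log L)}$ for* (a) *and* (b), *and also for* (c) *and* (d) *when $d(q)=O(\log n)$.*

*Proof.* Keep only $k_0$ variables. A symmetric matrix has $\mu$ as an eigenvalue of multiplicity at least $q$ exactly when its characteristic polynomial vanishes to order $q$ at $\mu$. Together with $\|y\|^2=1$, each conclusion of Theorem 2.1 is thus a system of $O(n)$ equations of degree at most $n$ in at most $k_0+1$ unknowns. The coefficients can be computed by interpolation within the stated time. By Renegar [17], the same time suffices to decide real solvability and to approximate a solution to $O(L)$ bits. Weyl's inequality completes the proof. □

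We shall use pencils showing that $k_0$ cannot be lowered.

**Example 2.1.** A *Clifford pencil* is a pencil $C$ with $C(x)^2=\|x\|^2I$. There is one of order $16^a$ in $8a+1$ variables, with integer coefficients. Indeed, take the classical nine anticommuting symmetric signed permutation matrices $E_1,\dots,E_9$ of order 16. Starting from the $1\times1$ matrix $1$, repeatedly replace the coefficients $C_j$ by $E_1\otimes I,\dots,E_8\otimes I$ and the matrices $E_9\otimes C_j$.

With this $C$ and $a\ge1$, define a pencil $B$ of order $r$ in $m$ variables for each problem:

(a) $B=C$, with $r=16^a$ and $m=8a+1$. The eigenvalues of $B(x)$ are $\pm\|x\|$.

(b) $B=\begin{bmatrix}0&C\Delta\\ \Delta C&0\end{bmatrix}$, where $\Delta=\operatorname{diag}(1,2,\dots,16^a)$, with $r=2\cdot16^a$ and $m=8a+1$. The eigenvalues are $\pm j\|x\|$, $1\le j\le16^a$.

(c) The entries of $B(x)$ on and above the diagonal are the coordinates of $x$, with $r=q$ and $m=d(q)$.

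(d) As in (c), but with the last diagonal entry equal to zero, so that $m=d(q)-1$ and $\lambda_1\le0\le\lambda_q$.

In each case the coefficients of $B$ have norm at most $r$, and

$$B(x)\text{ is }\epsilon\text{-degenerate}\quad\Longrightarrow\quad\|x\|_\infty\le\epsilon. \tag{1}$$

The class PPAD [16] is defined by the following problem, END-OF-LINE. Two Boolean circuits, succ and pred, of total description length $N$, act on binary strings of a fixed length at most $N$. There is an edge $u\to v$ when $u\ne v$, $\operatorname{succ}(u)=v$ and $\operatorname{pred}(v)=u$. An *end* is a vertex with an incoming or an outgoing edge, but not both. Given that the zero string has an outgoing edge and no incoming edge, one must find another end. The ETH for PPAD [5, 18] asserts that this requires time $2^{N/(\log N)^{O(1)}}$. Our main result is as follows.

**Theorem 2.2.** *Let $0\le\gamma<1$. Suppose that one of the problems* (a)–(d) *is solvable in time $L^{O((\log L)^\gamma)}$, even if only on inputs with $k=k_0\le\log_2n$. Then END-OF-LINE is solvable in time $2^{\tilde O(N^{(1+\gamma)/2})}$, and the ETH for PPAD is false.*

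In particular, a polynomial-time algorithm for any of the four problems would solve END-OF-LINE in time $2^{\tilde O(\sqrt N)}$.

The proof has three steps. We encode the graph in an odd map $F:\mathbb R^{m+1}\to\mathbb R^m$, with $m=O(\sqrt N)$, whose approximate zeros on the sphere reveal ends. By (1), the nonlinear matrix function $B(F(y))$ then degenerates only at points that are hard to find. Next we approximate this function by the expected output of a program that sees $y$ only through biased coins. Finally we convert the program into a linear pencil in the same variables. We begin with the last step.

A *coin program* in $k$ variables is an acyclic directed graph on nodes $1,\dots,w$, numbered so that arcs go upward. Each terminal node carries a rational label in $\mathcal S^r$. Every other node has two outgoing arcs. They are taken either with probability $1/2$ each, or with probabilities $(1\pm y_i)/2$ for an index $i$ attached to the node. For $y\in[-1,1]^k$, the *value* $P(y)$ is the expected label reached from node 1.

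**Theorem 2.3.** *Consider a coin program with $w$ nodes in $k$ variables whose value $P$ is odd. Let $g=16^c$ with $c\ge k$ and $g\ge r$, let $p=gw$, and let $\delta\in(0,1)$ be rational. In time polynomial in $g$ and the length of the data, one can construct a rational pencil $A$ of order $r+2p$ in $k$ variables such that, for every unit vector $y$:*

(i) *$|\lambda_{p+j}(A(y))-\lambda_j(P(y))|\le\delta$ for $j=1,\dots,r$;*

(ii) *each of the other $2p$ eigenvalues of $A(y)$ is simple, and is at distance at least 1 from zero and from the rest of the spectrum;*

(iii) *$\dim\ker A(y)=\dim\ker P(y)$.*

*Proof.* Let $T(y)=T_0+T_1(y)$ be the matrix of transition probabilities, where $T_1$ is linear and the rows of terminal nodes are zero. It is strictly upper triangular. Put $R(y)=(I-T(y))^{-1}$, so that $R_{1j}(y)$ is the probability of visiting node $j$. Let $Y_j$ be the label of node $j$, or zero if $j$ is not terminal. Then $P(y)=\sum_jR_{1j}(y)Y_j$.

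Let $\Gamma$ be a Clifford pencil of order $g$ in $k$ variables, and let $E$ consist of the first $r$ columns of $I_g$.

> **Linearizing a Coin Program**
>
> *Homogenization:* Form the following matrices, all linear in $y$:
> $$M=(I-T_0)\otimes\Gamma(y)-T_1(y)\otimes I_g,\qquad U=e_1\otimes\Gamma(y)E,\qquad W=\tfrac12\sum_je_j\otimes\Gamma(y)EY_j.$$
>
> *Separation:* Let $\eta=1/(4wp)$, $\Theta=\operatorname{diag}(\eta^{-1},\dots,\eta^{-w})\otimes I_g$ and $\Delta=\operatorname{diag}(1,\dots,p)$. Put
> $$\widehat M=\Theta M\Theta^{-1}\Delta,\qquad K=-\begin{bmatrix}0&\widehat M\\ \widehat M^{\mathrm T}&0\end{bmatrix},\qquad Z=\begin{bmatrix}\Theta W\\ \Delta\Theta^{-1}U\end{bmatrix}.$$
>
> *Output:* Let $\kappa$ be 1 plus the sum of the absolute values of all coefficients in $Z$, and let $\tau=8\kappa^2/\delta$. Return
> $$A(y)=\begin{bmatrix}0&\tau Z^{\mathrm T}\\ \tau Z&\tau^2K\end{bmatrix}.$$

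Fix a unit vector $y$. The matrices $\Pi_\pm=(I\pm\Gamma(y))/2$ are complementary orthogonal projections, and

$$M=(I-T(y))\otimes\Pi_+-(I-T(-y))\otimes\Pi_-. \tag{2}$$

Hence $M$ is invertible on the whole sphere, with $M^{-1}=R(y)\otimes\Pi_+-R(-y)\otimes\Pi_-$. Since $\Gamma\Pi_\pm\Gamma=\Pi_\pm$ and $P$ is odd,

$$U^{\mathrm T}M^{-1}W=\tfrac12\left(E^{\mathrm T}\Pi_+E\,P(y)-E^{\mathrm T}\Pi_-E\,P(-y)\right)=\tfrac12P(y).$$

The diagonal scalings cancel in the Schur complement, so

$$-Z^{\mathrm T}K^{-1}Z=U^{\mathrm T}M^{-1}W+(U^{\mathrm T}M^{-1}W)^{\mathrm T}=P(y). \tag{3}$$

This proves (iii).

By (2), $M$ is block upper triangular, its diagonal blocks equal the orthogonal matrix $\Gamma(y)$, and its other blocks have norm at most 1. Conjugation by $\Theta$ multiplies block $(i,j)$ by $\eta^{j-i}$. Therefore

$$\|\widehat M-(I\otimes\Gamma(y))\Delta\|\le w\eta p=\tfrac14 .$$

It follows that the ordered eigenvalues of $K$ are within $1/4$ of $-p,\dots,-1,1,\dots,p$. Moreover, $A(y)$ differs from $\operatorname{diag}(0,\tau^2K)$ by at most $\tau\kappa\le\tau^2/8$ in norm. By Weyl's inequality, each of its $p$ smallest and $p$ largest eigenvalues is at distance at least $\tau^2/4\ge1$ from zero and from all other eigenvalues. This proves (ii).

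For (i), note that $\|K^{-1}\|\le4/3$, so $\|P(y)\|\le2\kappa^2$ by (3). Let $|\lambda|\le3\kappa^2$. Then $|\lambda|/\tau^2\le1/4$. Thus $K-\lambda\tau^{-2}I$ has $p$ eigenvalues of each sign and an inverse of norm at most 2. The Schur complement of the lower block of $A(y)-\lambda I$ is

$$-\lambda I-Z^{\mathrm T}(K-\lambda\tau^{-2}I)^{-1}Z.$$

By (3) and the resolvent identity, it differs from $P(y)-\lambda I$ by at most $8\kappa^4/\tau^2<\delta$. It therefore has at least $j$ negative eigenvalues when $\lambda=\lambda_j(P(y))+\delta$, and at most $j-1$ when $\lambda=\lambda_j(P(y))-\delta$. Additivity of inertia gives (i).

The entries of $\Theta$ have $O(w\log p)$ bits, so the procedure runs in the stated time. □

The next lemma supplies coin programs. The idea is that of Bernstein polynomials; for the related subject of automata driven by coins of unknown bias, see Mossel and Peres [15].

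**Lemma 2.1.** *Let $\varphi:[-2,2]^k\to\mathbb R$ be odd and $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, and let $D$ be a power of two. Suppose that a fixed Turing machine computes the rational number $\varphi(\hat y)$ on a work tape of length $s$, for each $\hat y\in[-2,2]^k\cap D^{-2}\mathbb Z^k$. Its read-only input consists of $\hat y$ and given auxiliary data. Assume that the length of this input and the integer $\Lambda$ are at most $2^s$. Then one can construct, in time $(2^sD)^{O(1)}$, a coin program with odd value $P$ such that $|P-\varphi|\le9k\Lambda/D$ on $[-1,1]^k$.*

*Proof.* The machine halts within $\ell=2^{O(s)}$ steps. The program first draws $\theta$ uniformly from $\{j/D^2:0\le j<D\}$ and then simulates the machine. Whenever a bit of $\hat y_i$ is requested, it tosses the $i$th coin $\nu=4D^5\ell$ times, with outcomes $\pm1$. It rounds the average down to the grid $\theta+D^{-1}\mathbb Z$ and supplies the requested bit of the result. The output is clipped to $[-2\Lambda,2\Lambda]$, and is zero if the machine exceeds its time or space bound or returns no number.

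A node records $\theta$, the configuration of the machine, a clock and the toss counters. Thus the graph is acyclic and can be listed in time $(2^sD)^{O(1)}$.

Fix $y\in[-1,1]^k$. For each $i$, at most one value of $\theta$ puts a grid point at distance less than $1/(2D^2)$ from $y_i$. With probability at least $1-k/D$, none of these values is drawn. Let $\hat y$ then be $y$ rounded down to the grid. By Chebyshev's inequality, each request is answered inconsistently with $\hat y$ with probability at most $4D^4/\nu=1/(D\ell)$. Hence the output is $\varphi(\hat y)$ except with probability at most $(k+1)/D$. The expected error is at most

$$\Lambda/D+4\Lambda(k+1)/D\le9k\Lambda/D.$$

Let $P_0$ be the value of this program. Interchanging the arcs at the biased nodes and negating the labels gives a program with value $-P_0(-y)$. A fair choice between the two programs has an odd value and obeys the same error bound. □

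The lemma extends to matrix functions $\sum_{j=1}^m\varphi_j(y)B_j$ with rational $B_j\in\mathcal S^r$. Let $m'\in[m,2m)$ be a power of two and draw $j\in\{1,\dots,m'\}$ uniformly. Run the program for $\varphi_j$ with its labels multiplied by $m'B_j$, or output zero if $j>m$.

It remains to encode the graph. Embedding paths in a Brouwer function goes back to Hirsch, Papadimitriou and Vavasis [12], and traversing an edge with two registers is used by Rubinstein [18]. We need a version in dimension $O(\sqrt N)$ that can be evaluated in small space. For this we use Williams's theorem [20]: a bounded fan-in circuit of size $N$ can be evaluated on any input in space $\tilde O(\sqrt N)$.

**Lemma 2.2.** *Given an END-OF-LINE instance of length $N$, let $b=\lceil\sqrt N\rceil$ and $2b+2\le m=O(b)$. There is a map $F:\mathbb R^{m+1}\to\mathbb R^m$ such that:*

(i) *$F(ty)=tF(y)$ for all real $t$, and $F$ is $2^{O(b)}$-Lipschitz;*

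(ii) *from any rational $y$ with $\|F(y)\|_\infty<\|y\|_\infty/2$, a nonzero end can be computed in polynomial time;*

(iii) *at rational points with $O(b)$ bits per coordinate, each coordinate of $F$ is computable in space $\tilde O(b)$.*

*Proof.* Let $Q=2^b$. After adding isolated vertices, identify the vertex set with $\{0,\dots,Q-1\}^b$ by cutting strings into blocks of $b$ bits. Write points of $\mathbb R^m$ as $x=(\zeta,z)$ with $\zeta\in\mathbb R^2$. We wind each edge once around the square $\|\zeta\|_\infty=2$.

Let $t$ be the point of $[0,1]$ nearest to $\zeta_1$. For an edge $e=(u\to v)$, put

$$z_e(\zeta)=\begin{cases}(u,\ u+t(v-u),\ 0)&\text{on the half-space }\zeta_2\ge0,\\ (v+t(u-v),\ v,\ 0)&\text{on the half-space }\zeta_2\le0.\end{cases}$$

Call $u$ the *anchor* of $e$ on the first half-space, and $v$ its anchor on the second. Let $\chi_e=\min\{1,|\zeta_2|\}$ if $\zeta_1<0$ and the anchor is an end, and let $\chi_e=1$ otherwise. On each half-space define

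$$\omega_e=\bigl(\|\zeta\|_\infty-2,\ z-z_e(\zeta)\bigr),\qquad h_e=\max\bigl\{0,\min\{\chi_e,\ 2-8\|\omega_e\|_\infty\}\bigr\},$$

$$V(x)=(1,0)+\sum_e\bigl(-2h_e,\ \min\{1,4h_e\}\,\omega_e\bigr)\in\mathbb R\times\mathbb R^{m-1}.$$

If $h_e>0$, then $\|\omega_e\|_\infty<1/4$. The anchor, and hence $e$, is then found by rounding one block of $z$. So at most one term of the sum is nonzero at any point. Each term is $O(Q)$-Lipschitz on each half-space, because $h_e$ vanishes near the set $\{\zeta_1=0,\ |\zeta_2|<1\}$ where $\chi_e$ may jump.

The two definitions of $V$ agree on $\zeta_2=0$. There a nonzero term requires $\zeta_1$ to be within $1/4$ of $2$ or $-2$. Near $2$, both formulas give $z_e=(u,v,0)$ and $\chi_e=1$. Near $-2$, ends contribute nothing, and a vertex $u$ with two edges contributes the same term on both sides, with $z_e=(u,u,0)$. Thus $V$ is $O(Q)$-Lipschitz on $\mathbb R^m$. It equals $(1,0)$ when $\|x\|_\infty\ge Q+3$.

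Suppose $\|V(x)\|_\infty<1/8$. Then some $h_e$ lies in $(7/16,9/16)$, and consequently $\|\omega_e\|_\infty<1/8$. Hence $h_e=\chi_e<1$. This means that $\zeta_1<0$, that $|\zeta_2|=h_e$, and that the anchor is an end. If this end is zero, then $\|x-x^*\|_\infty<1/8$, where $x^*=(-2,1/2,0)$. Furthermore,

$$V(x^*+\xi)=J\xi:=(-2\xi_2,-\xi_1,\xi_3,\dots,\xi_m)\qquad\text{for }\|\xi\|_\infty\le1/8. \tag{4}$$

We remove this known zero by an inversion. Put $f(0)=8J^{-1}(1,0)$ and

$$f(x)=\begin{cases}8J^{-1}V\bigl(x^*+x/(8\|x\|_\infty^2)\bigr),&0<\|x\|_\infty\le1,\\ x,&\|x\|_\infty\ge1.\end{cases}$$

By (4), the formulas agree when $\|x\|_\infty=1$. The map $f$ is constant on a ball of radius $\Omega(1/Q)$ about zero, so it is $O(Q^3)$-Lipschitz. If $\|f(x)\|_\infty<1/2$, then $0<\|x\|_\infty<1$. In that case $\|V\|_\infty<1/8$ at a point farther than $1/8$ from $x^*$, and rounding this point gives a nonzero end.

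Finally, let $F(y_0,y')=y_0f(y'/y_0)$ for $y_0\ne0$, and $F(0,y')=y'$. This map is homogeneous. The map $f_0(x)=f(x)-x$ is $O(Q^3)$-Lipschitz and vanishes outside the unit cube. Hence $y_0f_0(y'/y_0)$ extends to an $O(Q^3)$-Lipschitz map, which proves (i).

If $\|y'\|_\infty\ge|y_0|$, then $F(y)=y'$. The inequality in (ii) therefore forces $|y_0|=\|y\|_\infty$ and $\|f(y'/y_0)\|_\infty<1/2$. This proves (ii).

To evaluate a coordinate of $F$, we compose a bounded number of stages. Each stage is coordinatewise arithmetic or rounding on $O(b)$-bit rationals, a maximum or comparison over the coordinates, or an evaluation of succ or pred. We store no intermediate vector, but recompute its bits when they are needed. By Williams's theorem each stage uses space $\tilde O(b)$, and so does the composition. This proves (iii). □

*Proof of Theorem 2.2.* Fix one of the four problems and an END-OF-LINE instance. Take the corresponding pencil $B$ of Example 2.1, with the smallest $a$ or $q$ for which $m\ge2b+2$. Then $m=O(b)$ and $r=2^{O(b)}$. Let $F$ be given by Lemma 2.2, and put

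$$k=m+1,\qquad g=16^k,\qquad \epsilon=\delta=1/(11k).$$

Apply Lemma 2.1 to the coordinates of $F$, with $\Lambda=2^{O(b)}$, $s=\tilde O(b)$, and $D$ the least power of two exceeding $9k\Lambda mr/\delta$. In time $2^{\tilde O(b)}$ we obtain a coin program with odd value $P$ such that $\|P(y)-B(F(y))\|\le\delta$ on the unit sphere. Theorem 2.3 turns it into a pencil $A$ of order $n=r+2gw$. The construction time and the input length $L$ are $2^{\tilde O(\sqrt N)}$, and $k\le\log_2n$.

We check that $k=k_0$.

- In case (a), $n$ is an odd multiple of $16^a$, so $\rho(n/2)+2=8a+2=k$.
- In case (b), $n/2$ is an odd multiple of $16^a$, so $\sigma(n)+1=8a+2=k$.
- In cases (c) and (d), $g\ge q$ is a power of two. Hence $2^{\lceil\log_22q\rceil}$ divides $n-q=2gw$, and $k$ equals $d(q)+1$ or $d(q)$, respectively.

Run the assumed algorithm, and let $y$ be its output scaled to unit length. By Theorem 2.3(ii), the eigenvalues that make $A(y)$ $\epsilon$-degenerate are among the middle $r$. These are within $2\delta$ of the corresponding eigenvalues of $B(F(y))$. So $B(F(y))$ is $5\delta$-degenerate, and (1) gives

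$$\|F(y)\|_\infty\le\frac5{11k}<\frac{\|y\|_\infty}2 .$$

By homogeneity, the rational output itself satisfies the inequality of Lemma 2.2(ii), and so it yields a nonzero end. The total time is

$$2^{\tilde O(\sqrt N)}+2^{O((\log L)^{1+\gamma})}=2^{\tilde O(N^{(1+\gamma)/2})}.\qquad\square$$

We add two comments.

(i) Adams's theorem [1, 2] says that any $\rho(n)+1$ real matrices of order $n$, symmetric or not, have a nontrivial singular combination. Our instances for (a) have $k=\rho(n)+1$, so the lower bound applies to that search problem as well.

(ii) The reduction takes subexponential time, and we do not claim PPAD-hardness under polynomial-time reductions. By Proposition 2.1, such hardness for (a) or (b) would put all of PPAD in quasi-polynomial time.

## 3. Consequences and extensions

When $k<k_0$, a degenerate matrix may or may not exist. A pencil is *elliptic* if $A(y)$ is nonsingular for all real $y\neq0$. It is *strictly hyperbolic* if $A(y)$ has simple eigenvalues for all real $y\ne0$. These are the usual conditions on the operators $\sum_iA_i\partial_i$ and $\partial_t+\sum_iA_i\partial_i$, respectively. For them the ordinary ETH [13] determines the exponent up to a constant factor. We use its consequence that 3-SAT in $N$ variables is not solvable in time $2^{o(N)}$.

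**Theorem 3.1.** *Ellipticity and strict hyperbolicity of a rational symmetric pencil are each decidable in time $L^{O(\log L)}$. Under the ETH, neither is decidable in time $L^{o(\log L)}$.*

*Proof.* The case $n=1$ is trivial. If $k\ge k_0$, the answer is negative by Theorem 2.1(a) or (b). Otherwise $k=O(\log n)$, and the method of Proposition 2.1 applies.

For the lower bound, take a 3-CNF formula in $N$ variables. Let $b=\lceil\sqrt N\rceil$ and $Q=2^b$, and encode assignments by points of $\{0,\dots,Q-1\}^b$. Let $k=8a+1$ be the least number of this form exceeding $b$.

For $y\in[-2,2]^k$, let $x=2kQ(|y_1|,\dots,|y_b|)$, and let $u$ be a nearest integer point to $x$. If $u$ encodes a satisfying assignment, put $\psi(y)=\max\{0,1-4\|x-u\|_\infty\}$. Otherwise put $\psi(y)=0$. The function $\psi$ is even and $O(kQ)$-Lipschitz. It is computable in space $O(b)$ at points with $O(b)$ bits per coordinate.

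If the formula is unsatisfiable, then $\psi\equiv0$. If $u$ satisfies it, then $\psi=1$ at any unit vector whose first $b$ coordinates are $u/(2kQ)$. In both cases $\psi(e_1)=0$.

With $C$ and $\Delta$ as in Example 2.1(b), define

$$H(y)=C(y)\bigl(I-2\psi(y)e_1e_1^{\mathrm T}\bigr)\Delta,\qquad G(y)=\begin{bmatrix}0&H(y)\\H(y)^{\mathrm T}&0\end{bmatrix}.$$

Then $G$ is a combination of the odd functions $y_i$ and $y_i\psi(y)$, with constant coefficients of the same block form. Lemma 2.1 gives, in time $2^{O(b)}$, a coin program with odd value $P$ of this form. Its upper right block $\widetilde H$ satisfies $\|\widetilde H-H\|\le1/5$ on the unit sphere. Apply Theorem 2.3 with $g=16^k$ and $\delta=1/5$. We obtain a pencil $A$, with construction time and length $L$ at most $2^{O(\sqrt N)}$.

Suppose that the formula is unsatisfiable. For unit $y$, the eigenvalues of $G(y)$ are $\pm1,\dots,\pm16^a$, and the middle eigenvalues of $A(y)$ are within $2/5$ of them. Together with Theorem 2.3(ii), this shows that $A$ is elliptic and strictly hyperbolic.

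Suppose that the formula is satisfiable. The function $\det C$ is constant on the unit sphere. So $\det H$ has opposite signs at a point with $\psi=0$ and at a point with $\psi=1$. At both points the least singular value of $H$ is 1, and therefore $\det\widetilde H$ has opposite signs there too. Hence $\widetilde H(y)$ is singular for some unit $y$. By Theorem 2.3(iii), $\dim\ker A(y)=\dim\ker P(y)\ge2$. Thus $A$ is neither elliptic nor strictly hyperbolic.

An algorithm for either property with running time $L^{o(\log L)}$ would therefore decide 3-SAT in time $2^{o(N)}$. □

We now return to LMIs. The procedure of [3] finds a low-rank solution of a bounded feasible system when the number of equations guarantees one. The next result shows that a guarantee which depends only on the block format of the system need not be constructive.

**Corollary 3.1.** *Let $n\ge2$, $k=\rho(n/2)+2$ and $A_1,\dots,A_k\in\mathcal S^n$. The bounded system*

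$$X=\begin{bmatrix}X_{11}&X_{21}^{\mathrm T}\\X_{21}&X_{22}\end{bmatrix}\succeq0,\qquad\operatorname{tr}X_{11}=\operatorname{tr}X_{22}=1,\qquad\sum_{i=1}^kA_iX_{21}e_i=0,$$

*with $X_{11}\in\mathcal S^k$ and $X_{22}\in\mathcal S^n$, always has a rank-one solution. Under the ETH for PPAD, no algorithm with running time $L^{O((\log L)^\gamma)}$, $\gamma<1$, finds a rational $x$ such that $xx^{\mathrm T}$ satisfies each equation within a given $\epsilon$.*

*Proof.* For $x=(y,v)$, the equations read $\|y\|=\|v\|=1$ and $A(y)v=0$. They are solvable by Theorem 2.1(a). If they hold within $\epsilon\le1/2$, then $A(y/\|y\|)$ has an eigenvalue of modulus at most $2\sqrt n\,\epsilon$. Now apply Theorem 2.2. □

The smallest eigenvalue of a pencil is a concave function of $y$, and the convexity behind this fact drives the rank reduction in [3]. The middle eigenvalues are subject to no comparable restriction.

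**Theorem 3.2.** *Let $G$ be a continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathcal S^r$. Let $\delta>0$, and let $g=16^c$ with $c\ge k$ and $g\ge r$. For every sufficiently large multiple $p$ of $g$, there is a pencil $A$ of order $r+2p$ in $k$ variables such that, for all unit $y$,*

$$|\lambda_{p+j}(A(y))-\lambda_j(G(y))|\le\delta,\qquad j=1,\dots,r,$$

*and all other eigenvalues of $A(y)$ are simple and nonzero.*

*Proof.* Extend $G$ homogeneously to $[-1,1]^k$. Its multivariate Bernstein polynomials converge to it uniformly. Each is the expectation of $G$ at the empirical means of repeated tosses of the $k$ coins. Approximate the labels by rational matrices, and make the value odd as in Lemma 2.1. Add unreachable nodes until $w=p/g$, and apply Theorem 2.3. □

In particular, suppose that some odd continuous map into $\mathcal S^r$ avoids eigenvalues of multiplicity at least $q\ge2$. By compactness, so do the nonzero members of some $k$-dimensional linear space of matrices, in every sufficiently large order $n\equiv r\pmod{2g}$.

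Our lower bounds for the search problems concern the critical dimension $k=k_0$. For a double eigenvalue, dimension $\sigma(n)+1$ guarantees existence, while dimension $n$ permits a polynomial-time construction by [3]. We have not determined the dimension between these two at which the problem becomes tractable.
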